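# Sum-of-Squares Hierarchies for the Three Formulations of the k-Partition Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The *k-partition problem* has three standard formulations: one with edge variables only, one with a semidefinite constraint, and one with both node and edge variables. Each gives rise to a Lasserre (sum-of-squares) hierarchy. We determine, for every fixed $k$, which of these hierarchies are equivalent when the weights may have either sign.

For every $k \ge 3$, there are $n$-node instances with weights $\pm 1$ on which the basic semidefinite relaxation is exact, while the edge-only hierarchy is still inexact at level $n/8$. Its level-$r$ bound is wrong by a factor of $\Omega(n/r^4)$. Building the semidefinite constraint into the hierarchy restores the full strength of the node-and-edge hierarchy when $k=3$. For every fixed $k \ge 4$ it does not: $\Omega(n^{1/4})$ levels can be needed to match a constant level. Conversely, for fixed $k$ and polynomially bounded weights, $O(\sqrt n \log n)$ extra levels bring the edge-only bound to within $1/2$ of the node-and-edge bound. For $k \ge 3$, this is optimal up to the logarithm.

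**Keywords:** graph partitioning; semidefinite programming; Lasserre hierarchy; symmetry.

## 1 Introduction

An instance of the *k-partition problem* (k-PP) consists of a set $V$ of $n$ nodes, an integer $k$ with $2\le k\le n$, and a weight $w_{uv}$, of either sign, for each pair of nodes. One must divide $V$ into at most $k$ clusters so as to minimise the total weight of the pairs that lie within a cluster. The case $k=2$ is the max-cut problem, and the case $k=n$ is the *clique partitioning problem* (CPP).

Chopra and Rao [5] gave an 'edge-only' and a 'node-and-edge' formulation of the k-PP. A third formulation underlies the semidefinite programming (SDP) relaxation of Frieze and Jerrum [9]. Fairbrother and Letchford [7] showed that the node-and-edge polytope is a projection of a face of an edge-only polytope with $k$ extra 'dummy' nodes. They closed by asking how one should choose among the three approaches.

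We study this question from the point of view of bound strength. To make the comparison independent of any particular list of cutting planes, we apply the Lasserre hierarchy to each formulation. One might expect the choice of formulation then to matter very little, as is known to be the case for max-cut [12, 20]. Our main result is the following classification.

| | Relation between the hierarchies |
|---|---|
| $k=2$ | edge-only $\equiv$ SDP $\equiv$ node-and-edge |
| $k=3$ | edge-only $\prec$ SDP $\equiv$ node-and-edge |
| fixed $k\ge4$ | edge-only $\prec$ SDP $\prec$ node-and-edge |

Here, $\equiv$ means that the bounds agree on all instances, up to a shift of at most two levels. The symbol $\prec$ means that the right-hand hierarchy is at least as strong, up to such a shift, and that on some instances it is exact at a constant level while the left-hand one needs $n^{\Omega(1)}$ levels.

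The first gap is as large as it can be, up to a constant factor: for $k\ge 3$, a *linear* number of edge-only levels can fail to reach even the Frieze–Jerrum bound. We also determine, up to a logarithmic factor, how many levels are needed to recover the node-and-edge bound to within $1/2$. All of our bad instances have both positive and negative weights, and we show that this is unavoidable when $k=3$.

Section 2 reviews earlier work. Section 3 defines the hierarchies and proves the equivalences. The gaps are established in Section 4 and bounded from above in Section 5. Section 6 gives some implications, and Section 7 lists open questions.

Throughout, $\mathrm{OPT}$ is the optimal value, $J$ is the all-ones matrix, $W=\sum_{\{u,v\}}|w_{uv}|$ and $W_v=\sum_{u\neq v} |w_{uv}|$. We assume that $W>0$. We write 'sos' for 'sum of squares'.

## 2 Literature Review

### 2.1 The three formulations

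Let the binary variable $y_{uv}$ indicate that $u$ and $v$ share a cluster. All three formulations minimise $w^Ty$.

The *edge-only* formulation [5] has such a variable for every pair of nodes, and the constraints
$$y_{uv}\ge y_{uz}+y_{vz}-1 \quad (u,v,z\in V),\qquad \sum_{\{u,v\}\subset C}y_{uv}\ge1\quad (C\subseteq V,\ |C|=k+1). \tag{1}$$

The *SDP* formulation (see [6, 8, 22]) arranges the variables in a symmetric matrix $Y$ with unit diagonal, and requires $kY-J\succeq0$. Replacing integrality with non-negativity gives the Frieze–Jerrum relaxation.

The *node-and-edge* formulation [5] has further binary variables $x_{vc}$, indicating that $v$ lies in cluster $c$. They satisfy $\sum_c x_{vc}=1$, along with linear inequalities that force $y_{uv}=\sum_c x_{uc}x_{vc}$.

### 2.2 Comparisons of relaxations

The natural SDP relaxations with node variables give the same bound as the Frieze–Jerrum relaxation [7, 15, 16]. Fakhimi *et al.* [8] compare the continuous relaxations of several formulations. These results concern only the basic relaxations.

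The Lasserre hierarchy [17] dominates those of Sherali–Adams and Lovász–Schrijver [18]. For max-cut, its node and edge versions were compared by Laurent [20] and by Gouveia *et al.* [12]. The latter show that level $t$ of the edge hierarchy on the complete graph coincides with level $2t$ of the node hierarchy. They also show that the edge hierarchy can need linearly many levels if the variables for non-adjacent pairs are omitted. Our results hold with all pairs present.

Anjos *et al.* [2] observed that Lasserre bounds for the stable set problem depend on the formulation. Linear lower bounds on the level are known for node hierarchies themselves [19, 25], but these do not distinguish between formulations. We know of no earlier gap between the hierarchies studied here.

### 2.3 Sums of squares and polynomial inequalities

It is well known that an invariant sos need not be an sos of invariants (see Gatermann and Parrilo [10]). On a finite set, this distinction disappears once the degree is large enough. Our results quantify how large the degree must be for partitions.

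We borrow three ideas. The first is the use of divisibility on a slice of the hypercube, due to Blekherman *et al.* [3]. The second is the reduction to one variable by averaging, followed by Markov's inequality, as in Nisan and Szegedy [21]. The third is Stengle's use of the order of vanishing at an endpoint to bound the degree of a certificate [23].

We use the following classical results.

- *Gottlieb's theorem* [11]. For $d\le m$, the inclusion matrix of the $d$-subsets against the $m$-subsets of a $2m$-set has rank $\binom{2m}{d}$.
- *Markov's inequality* [4]. If $Q$ has degree at most $d$, then $\max_{[0,1]}|Q'|\le 2d^2\max_{[0,1]}|Q|$.
- *Lukács' theorem* [24, Theorem 1.21.1]. A polynomial of degree at most $2t$ that is non-negative on $[\alpha,\beta]$ can be written as $p(z)^2+(z-\alpha)(\beta-z)q(z)^2$, with $\deg p\le t$ and $\deg q\le t-1$.

## 3 The Hierarchies

### 3.1 Definitions

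A *labelling* $\ell$ assigns one of $k$ labels to each node. We view $x_{vc}$ and $y_{uv}$ as functions of $\ell$. A function has *order* $r$ if it is a sum of functions that each depend on at most $r$ nodes. Equivalently, it is a polynomial of degree at most $r$ in $x$. A function is *invariant* if it is unchanged when the labels are permuted. The invariant functions are exactly the polynomials in $y$, and a polynomial of degree $t$ in $y$ has order $2t$.

**Definition 1** *Define three convex cones of functions on labellings.*

- *$\mathcal E_r$ is generated by the squares of invariant functions of order $r$.*
- *$\mathcal S_r$ is generated by $\mathcal E_r$ and the functions $q^T(kY-J)q$, where $q$ is a vector of $n$ invariant functions of order $r$.*
- *$\mathcal N_r$ is generated by the squares of all functions of order $r$.*

*The level-$r$ edge-only bound is $\mathrm E_r=\sup\{\lambda: w^Ty-\lambda\in\mathcal E_r\}$. The SDP bound $\mathrm S_r$ and the node-and-edge bound $\mathrm N_r$ are defined likewise.*

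A non-negative function of $r$ nodes is the square of its square root. It therefore lies in $\mathcal N_r$, and also in $\mathcal E_r$ if it is invariant. In particular, $\mathrm E_r$ takes into account every valid inequality in $y$ on at most $r$ nodes, and $\mathrm E_n=\mathrm{OPT}$. The identity
$$q^T(kY-J)q=k\sum_{c}\Big(\sum_v q_v\,(x_{vc}-1/k)\Big)^2 \tag{2}$$
shows that $\mathrm E_r\le \mathrm S_r\le \mathrm N_{r+1}\le\mathrm{OPT}$. In each cone, the generators with mean value 1 form a compact set. So the cones are closed, and the suprema are attained when finite.

Definition 1 allows every identity that holds on labellings, as is done for theta bodies [12]. Our negative results therefore apply to the usual Lasserre relaxations as well. To see this, let $k=3$ and $\lambda>\mathrm E_{2t+4}$. Some linear functional $L$ is non-negative on $\mathcal E_{2t+4}$ and negative on $w^Ty-\lambda$. After adding a small multiple of the mean and rescaling, we may assume that $L(1)=1$. Each constraint in (1) involves at most four nodes, so $L$ is a feasible solution to level $t$ of the Lasserre relaxation of (1), with value less than $\lambda$. It remains feasible for larger $k$, for which (1) is weaker. In the same way, $\mathrm S_{2t}$ is at least as strong as level $t$ of the matrix hierarchy [14] for the SDP formulation.

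On the other side, $\mathrm N_r$ is just the usual level-$r$ Lasserre bound in the $x$ variables, once $y_{uv}$ has been replaced with $\sum_c x_{uc}x_{vc}$.

### 3.2 When the hierarchies agree

Part (a) of the next theorem is essentially known [12, 20].

**Theorem 1** *The following hold for all $r\ge1$.*

*(a) If $k=2$, then $\mathrm E_{r+1}\ge \mathrm N_r$.*

*(b) If $k=3$, then $\mathrm S_{r+1}\ge \mathrm N_r$.*

*(c) If $k=3$ and all weights are non-negative, then $\mathrm E_{r+2}\ge \mathrm N_r$.*

**Proof.** Let $g=w^Ty-\lambda=\sum_p p^2$, where each $p$ has order $r$. Fix a node $a$.

(a) Let $\ell'$ be obtained from $\ell$ by renaming the labels so that $a$ has label 1. Then $g(\ell)=g(\ell')=\sum_p p(\ell')^2$, and $p(\ell')$ is an invariant function of $\ell$ of order $r+1$.

(b) For $c\ne\ell_a$, let $\ell^c$ be obtained by renaming $\ell_a$ as 1, $c$ as 2, and the remaining label as 3. Put $p_c(\ell)=p(\ell^c)$ if $c\neq\ell_a$, and $p_c(\ell)=0$ otherwise. Then $g=\frac12\sum_p\sum_c p_c^2$.

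Suppose that $p$ depends only on a set $U$ of nodes. Then $p_c(\ell)$ is determined by the partition of $U\cup\{a\}$, and by which of its blocks, if any, has label $c$. Hence
$$p_c=q_0+\sum_v q_vx_{vc},$$
where $q_0$ and the $q_v$ are invariant functions of $U\cup\{a\}$ that do not depend on $c$. By linearity, every $p$ of order $r$ has such a representation, with coefficients of order $r+1$. By (2),
$$\sum_c p_c^2=3\Big(q_0+\tfrac13\sum_v q_v\Big)^2+\tfrac13\, q^T(3Y-J)q\ \in\ \mathcal S_{r+1}.$$

(c) When $y_{uv}=0$, there is a unique renaming that gives $u$ and $v$ the labels 1 and 2. As in (a), it follows that $(1-y_{uv})g\in\mathcal E_{r+2}$. A random labelling shows that $\lambda\le W/3<W$. The result now follows from the identity
$$(W-\lambda)g=g^2+\sum_{\{u,v\}}w_{uv}(1-y_{uv})g. \qquad\square$$

## 4 The Gap Results

An invariant function of low order can single out a cluster only through a node that lies in it. This becomes difficult when several clusters are nearly empty. We first isolate the difficulty in a simple model.

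### 4.1 Even sums of squares on the ternary cube

For $\sigma\in\{-1,0,1\}^m$, let $h(\sigma)=\sum_i\sigma_i$, and let $|\sigma|$ be the number of non-zero entries. The order of a function of $\sigma$ is defined as before, with coordinates in place of nodes. A function $p$ is *even* if $p(-\sigma)=p(\sigma)$.

**Lemma 1** *If $1\le r\le m/4$, then $h^2$ is not an sos of even functions of order $r$.*

**Proof.** Substitute $\sigma=(\alpha+\beta)/2$, where $(\alpha,\beta)\in\{-1,1\}^{2m}$. Let $\mathcal P_d$ be the space of functions of degree at most $d$ on this cube. Let $Z$ be the set on which $h=0$, which consists of the points with exactly $m$ entries equal to $-1$. We need two facts.

(i) *If $g\in\mathcal P_{m-1}$ vanishes outside $Z$, then $g=0$.* Indeed, the product $\Pi$ of all $2m$ coordinates equals $(-1)^m$ on $Z$, so $g=(-1)^m\Pi g$. In multilinear form, all monomials on the left have degree less than $m$, and all those on the right have degree greater than $m$.

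(ii) *If $1\le d\le m$ and $p\in\mathcal P_d$ vanishes on $Z$, then $p=hq$ for some $q\in\mathcal P_{d-1}$.* By Gottlieb's theorem, restriction to $Z$ has rank at least $\binom{2m}{d}$ on $\mathcal P_d$. Its kernel therefore has dimension at most $\dim\mathcal P_{d-1}$. The kernel contains $h\mathcal P_{d-1}$, which has exactly that dimension by (i).

Now suppose that $h^2=\sum_jp_j^2$, with each $p_j$ even and of order $r$. Each $p_j$ lies in $\mathcal P_{2r}$ and vanishes on $Z$. So $p_j=hq_j$, with $q_j\in\mathcal P_{2r-1}$. The function $1-\sum_jq_j^2$ has degree at most $4r-2<m$ and vanishes outside $Z$. By (i), we have $\sum_jq_j^2=1$ everywhere.

The map $(\alpha,\beta)\mapsto(-\beta,-\alpha)$ sends $\sigma$ to $-\sigma$, so it preserves $p_j$ and negates $h$. Thus $q_j(\alpha,\beta)+q_j(-\beta,-\alpha)$ vanishes outside $Z$, and by (i) it vanishes everywhere. Taking $\beta=-\alpha$ gives $q_j(\alpha,-\alpha)=0$ for all $j$, a contradiction. $\square$

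The second lemma is quantitative. The term involving $K$ is needed only for Theorem 3.

**Lemma 2** *Let $m\ge2$, $r\ge1$, $K,\gamma\ge0$ and $\tau>0$, with $1600(K+1)r^2\tau\le1$. If*
$$h^2+K(|\sigma|-m\tau)^2+\gamma \tag{3}$$
*is an sos of even functions of order $r$, then $\gamma+(K+1)m\tau\ge m(m-1)\tau^2/10$.*

**Proof.** For $z\in[0,1]$, consider two distributions in which the $\sigma_i$ are independent and equal to 0 with probability $1-z$. Under $\mathbb E_0$, the values $1$ and $-1$ each have probability $z/2$. Under $\mathbb E_1$, the value 1 has probability $z$. Let $F_0(z)$ and $F_1(z)$ be the two expectations of (3), and let $M=m(m-1)$. Then
$$F_0(z)=\gamma+mz+K\big(m^2(z-\tau)^2+mz(1-z)\big),\qquad F_1(z)=F_0(z)+Mz^2 .$$
Suppose that the conclusion is false. Since $m^2\le2M$, we obtain
$$F_0(\tau)<M\tau^2/10,\qquad F_0(z)\le(1/10+2K)Mz^2\quad(\tau\le z\le1). \tag{4}$$

Write (3) as $\|p\|^2$, where $p$ is a vector of even functions of order $r$. Let $\Delta_ip=p|_{\sigma_i=1}-p|_{\sigma_i=0}$. For $U\subseteq\{1,\dots,m\}$, let $\Delta_U=\prod_{i\in U}\Delta_i$, and put
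$$a_U(z)=\mathbb E_1[\Delta_Up],\qquad b_U(z)=\mathbb E_0[\Delta_Up].$$
These are vectors of polynomials in $z$ of degree at most $r-|U|$, and they are zero if $|U|>r$. With $\zeta=z(1-z)$, we have
$$F_1=\sum_U\zeta^{|U|}\|a_U\|^2,\qquad F_0\ge\sum_U(\zeta/2)^{|U|}\|b_U\|^2. \tag{5}$$
For a single coordinate with distribution $\pi$, this follows from
$$\mathbb E\|p\|^2=\|\mathbb Ep\|^2+\sum_{s<s'}\pi_s\pi_{s'}\|p(s)-p(s')\|^2,$$
on keeping only the pair $(s,s')=(0,1)$. The general case follows by treating the coordinates one at a time.

Now define
$$R=\sum_{|U|\le2}\zeta^{|U|}\|a_U-b_U\|^2+\sum_{|U|\ge3}\zeta^{|U|}\|a_U\|^2,$$
a polynomial in $z$ of degree at most $2r$. By (5) and the inequality $\|a\pm b\|^2\le2\|a\|^2+2\|b\|^2$, we have on $[0,1]$
$$0\le R\le2F_1+8F_0,\qquad F_1\le2R+8F_0. \tag{6}$$

We claim that $z^3$ divides $R$. The two distributions coincide at $z=0$, so $a_U(0)=b_U(0)$. This deals with every non-empty $U$. For $U=\emptyset$, let $e_i$ be the $i$th unit vector. Then
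$$a_\emptyset'(0)=\sum_i\big(p(e_i)-p(0)\big),\qquad b_\emptyset'(0)=\sum_i\Big(\frac{p(e_i)+p(-e_i)}2-p(0)\Big).$$
These are equal because $p$ is even. So $z^4$ divides $\|a_\emptyset-b_\emptyset\|^2$, which proves the claim.

Thus $Q=R/z^2$ is a polynomial with $Q(0)=0$. Let $B$ be the maximum of $|Q|$ on $[0,1]$. By Markov's inequality, $|Q|\le8r^2\tau B$ on $[0,\tau]$. As $8r^2\tau<1$, the maximum is attained on $[\tau,1]$. There, (4) and (6) give $B\le(3+20K)M$. Hence
$$Q(\tau)\le160(K+1)r^2\tau M\le M/10.$$
Using (4) and (6) again, we obtain
$$M\tau^2=F_1(\tau)-F_0(\tau)\le2R(\tau)+7F_0(\tau)<\tfrac9{10}M\tau^2,$$
a contradiction. $\square$

### 4.2 Edge-only versus SDP

Let $n=2m$ and $V=\{u_1,\dots,u_m,v_1,\dots,v_m\}$. Let $b\in\mathbb R^V$ equal $1$ on the $u_i$ and $-1$ on the $v_i$. The *balanced instance* has the weights $w_{uv}=b_ub_v$. Since
$$w^Ty+m=\tfrac12\,b^TYb=\tfrac12\sum_c\Big(\sum_vb_vx_{vc}\Big)^2, \tag{7}$$
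its optimal value is $-m$, attained by using a single cluster. The inequality $w^Ty\ge-m$ is a *2-partition* inequality of Grötschel and Wakabayashi [13].

**Theorem 2** *Let $c_0=10^{-9}$. For every $k\ge3$, the Frieze–Jerrum bound and the bounds $\mathrm S_0$ and $\mathrm N_1$ are exact on the balanced instance. On the other hand:*

*(a) $\mathrm E_r<\mathrm{OPT}$ whenever $2\le r\le n/8$;*

*(b) $\mathrm{OPT}-\mathrm E_r\ge c_0\,n^2/r^4\ge1$ whenever $2\le r\le c_0\sqrt n$.*

**Proof.** The exactness claims follow from (7) and the fact that $Jb=0$.

Given $\sigma\in\{-1,0,1\}^m$, give the pair $(u_i,v_i)$ the labels $(1,2)$ if $\sigma_i=1$, the labels $(2,1)$ if $\sigma_i=-1$, and the labels $(3,3)$ if $\sigma_i=0$. On these labellings, (7) equals $h^2$. Negating $\sigma$ exchanges the labels 1 and 2. So an invariant function of order $r$ becomes an even function of $\sigma$ of order $r$. Setting $\gamma=\mathrm{OPT}-\mathrm E_r$, we find that $h^2+\gamma$ is an sos of such functions. Part (a) now follows from Lemma 1.

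For part (b), apply Lemma 2 with $K=0$ and $\tau=1/(1600r^2)$. Since $m\tau\ge40$, it gives
$$\gamma\ge(m\tau)^2/20-m\tau\ge(m\tau)^2/40\ge c_0n^2/r^4. \qquad\square$$

Since $\mathrm{OPT}=-n/2$, the ratio $\mathrm E_r/\mathrm{OPT}$ is $\Omega(n/r^4)$. We have made no attempt to optimise the constants.

### 4.3 SDP versus node-and-edge

The obvious response to Theorem 2 is to add the constraint $kY-J\succeq0$ and lift it along with everything else. By Theorem 1(b), this works when $k=3$. It works for no larger $k$.

**Theorem 3** *For every fixed $k\ge4$, there are a constant $c_k>0$ and instances with arbitrarily large $n$, integer weights and $W=O(n)$, such that $\mathrm N_{k+21}=\mathrm{OPT}$, but $\mathrm S_r\le\mathrm{OPT}-1$ whenever $1\le r\le c_kn^{1/4}$.*

**Proof.** See Appendix A. $\square$

The reason is visible in (2): each square supplied by the semidefinite constraint singles out just one label. If three clusters are nearly empty, two of them remain interchangeable.

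## 5 Recovering the Node-and-Edge Bound

We now bound the gaps from above.

**Theorem 4** *For every instance, every $d\ge2$ and every $t\ge1$,*
$$\mathrm E_{d+k(t+2)}\ \ge\ \mathrm N_d-kW\min\big\{t^{-2},\ 16e^{-2t/\sqrt n}\big\}.$$
*For the balanced instance and $r\ge5k$, we also have $\mathrm{OPT}-\mathrm E_r\le41k^5n^2/r^4$.*

In particular, the estimate in Theorem 2(b) is tight up to a constant factor when $k$ is fixed.

The proof lets real nodes play the role of the dummy nodes of [7]. They are chosen one at a time from the clusters not yet represented, much as in the pivot algorithm [1]. The decision to stop is made by a Chebyshev-type polynomial, as in the approximation of the OR function [21].

### 5.1 Choosing representatives

Fix a probability vector $\pi$ on $V$. For $A\subseteq V$ with $|A|\le k$, define the following invariant functions:

- $\iota_A$ indicates that the nodes of $A$ lie in distinct clusters;
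- $o^A_v$ indicates that $v$ shares a cluster with no node of $A$;
- $\mu_A=\sum_v\pi_vo_v^A$.

Let $\mathcal C(A,s)$ be the cone generated by the squares of sums of invariant functions, each of which depends only on $A$ and at most $s$ further nodes. Then $\mathcal C(\emptyset,s)=\mathcal E_s$, and
$$\mathcal C(A,s)\cdot\mathcal C(A,s')\subseteq\mathcal C(A,s+s'),\qquad\mathcal C(A\cup\{v\},s)\subseteq\mathcal C(A,s+1).$$
Lukács' theorem gives the following rule.

(∗) Let $z$ be an affine function of the $o_v^A$, with $z-\alpha$ and $\beta-z$ in $\mathcal C(A,1)$. If a polynomial $\psi$ of degree at most $2t$ is non-negative on $[\alpha,\beta]$, then $\psi(z)\in\mathcal C(A,t+1)$.

The rule applies, in particular, to $z=\mu_A$ and the interval $[0,1]$.

**Lemma 3** *Let $\varphi$ be a polynomial of degree at most $2t$, with $\varphi(0)=1$ and $0\le\varphi\le1$ on $[0,1]$. Let $g$ be a function and let $\varepsilon\ge0$. Suppose that, for each $A$, there is a function $\rho_A$ that vanishes wherever $\mu_A$ does and satisfies*
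$$g+\rho_A\in\mathcal C(A,d),\qquad\varepsilon-\rho_A\,\varphi(\mu_A)\in\mathcal C(A,t+2). \tag{8}$$
*Then $g+k\varepsilon\in\mathcal E_{d+k(t+2)}$.*

**Proof.** We show by induction on $j=k-|A|$ that
$$\iota_A\,(g+j\varepsilon)\in\mathcal C\big(A,\,d+j(t+2)\big).$$
The case $A=\emptyset$ is the lemma. If $j=0$, then $\iota_A\mu_A=0$, since there are at most $k$ clusters. So $\iota_Ag=\iota_A(g+\rho_A)$, which lies in $\mathcal C(A,d)$.

For $j\ge1$, put $g'=g+(j-1)\varepsilon$, and write $1-\varphi(z)=z\psi(z)$. The polynomial $\psi$ is non-negative on $[0,1]$, and
$$\iota_A(g+j\varepsilon)=\iota_A\,\varphi(\mu_A)(g'+\rho_A)+\iota_A\big(\varepsilon-\rho_A\varphi(\mu_A)\big)+\psi(\mu_A)\sum_{v\notin A}\pi_v\,\iota_{A\cup\{v\}}\,g'.$$
By (∗) and (8), the first two terms lie in $\mathcal C(A,d+t+2)$. By induction, the sum over $v$ lies in $\mathcal C(A,d+(j-1)(t+2)+1)$. It is multiplied by $\psi(\mu_A)\in\mathcal C(A,t+1)$, which completes the step. $\square$

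### 5.2 Proof of Theorem 4

Let $g=w^Ty-\mathrm N_d$, so that $g\in\mathcal N_d$. Set
$$\pi_v=\frac{W_v}{4W}+\frac1{2n},\qquad\rho_A=4W\mu_A.$$
Given $A=\{a_1,a_2,\dots\}$, define a labelling $\ell^A$ as follows. Node $v$ receives the least $i$ for which $y_{va_i}=1$, or label 1 if there is no such $i$. This label is an invariant function of $A\cup\{v\}$, so $g(\ell^A)\in\mathcal C(A,d)$. Moreover,
$$g+\rho_A=g(\ell^A)+\sum_{\{u,v\}}\Big[w_{uv}\big(y_{uv}-y_{uv}(\ell^A)\big)+|w_{uv}|(o_u^A+o_v^A)\Big]+\frac{2W}n\sum_vo_v^A .$$
Each bracket is non-negative, since $y_{uv}=y_{uv}(\ell^A)$ when $o^A_u=o^A_v=0$. It is also an invariant function of $A\cup\{u,v\}$. So the first condition in (8) holds. We verify the second condition for two choices of $\varphi$.

First, define a polynomial $\varphi_1$ of degree $2t$ by
$$\varphi_1(\sin^2\theta)=\left(\frac{\sin(2t+1)\theta}{(2t+1)\sin\theta}\right)^2 .$$
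It meets the requirements of Lemma 3, and $z\varphi_1(z)\le(2t+1)^{-2}$ on $[0,1]$. By (∗), we may take $\varepsilon=W/t^2$.

Second, let $\eta=1/(2n)$, let $T_t$ be the Chebyshev polynomial of degree $t$, and define
$$\varphi_2(z)=T_t\Big(\frac{1+\eta-2z}{1-\eta}\Big)^2\Big/\ T_t\Big(\frac{1+\eta}{1-\eta}\Big)^2 .$$
This also meets the requirements. Since
$$T_t\Big(\frac{1+\eta}{1-\eta}\Big)\ge\frac12\Big(\frac{1+\sqrt\eta}{1-\sqrt\eta}\Big)^t\ge\frac12e^{2t\sqrt\eta},$$
we have $\varphi_2\le\delta:=4e^{-2t/\sqrt n}$ on $[\eta,1]$. Let $\mu^v=\pi_v+\sum_{u\ne v}\pi_uo_u^A$, which equals $\mu_A$ whenever $o_v^A=1$. Then
$$\delta-\mu_A\varphi_2(\mu_A)=\delta(1-\mu_A)+\sum_v\pi_v\,o^A_v\big(\delta-\varphi_2(\mu^v)\big).$$
As $\pi_v\ge\eta$, rule (∗) applies to $\mu^v$ on $[\eta,1]$. So the right-hand side lies in $\mathcal C(A,t+2)$, and we may take $\varepsilon=4W\delta$. Lemma 3 now gives the first statement.

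For the balanced instance, let $g=w^Ty+m$, let $\pi$ be uniform, and let $\rho_A=n^2\mu_A^2/2$. Splitting (7) according to whether a cluster meets $A$, we obtain
$$2(g+\rho_A)=\sum_i o_{a_i}^{\{a_1,\dots,a_{i-1}\}}\Big(\sum_vb_vy_{va_i}\Big)^2+\sum_{u,v\in V}o_u^Ao_v^A(1+b_ub_vy_{uv})\ \in\ \mathcal C(A,2).$$
Apply Lemma 3 with $\varphi=\varphi_1^2$, with $2t$ in place of $t$, and with $\varepsilon=n^2/(2(2t+1)^4)$. The second condition in (8) holds by (∗). So the gap at level $2+k(2t+2)$ is at most $k\varepsilon$.

Given $r\ge5k$, take the largest $t$ for which this level is at most $r$. Then $t\ge1$ and $r\le3k(2t+1)$, so that $k\varepsilon\le41k^5n^2/r^4$. $\square$

## 6 Implications

### 6.1 The cost of omitting the node variables

When the weights are integers, a lower bound can be rounded up, so it is natural to tolerate a small additive error.

**Corollary 1** *Fix $k\ge3$, and consider instances in which $W$ is bounded by a fixed polynomial in $n$. For every $d\ge2$, the edge-only hierarchy comes within $1/2$ of $\mathrm N_d$ at level $d+O(\sqrt n\log n)$. Even for $d=2$ and weights $\pm1$, level $\Omega(\sqrt n)$ can be necessary for this, and level $\Omega(n)$ can be necessary to attain $\mathrm N_d$ exactly.*

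**Proof.** Combine Theorems 2 and 4. $\square$

### 6.2 Dummy nodes

The construction in [7] adds $k$ dummy nodes and forbids any two of them to share a cluster. Suppose that we add only $j$ such nodes, and apply the edge-only hierarchy to the resulting set of partitions.

If $j=k-1$, the dummy nodes identify all of the labels. The proof of Theorem 1(a) then shows that level $r+k-1$ gives a bound of at least $\mathrm N_r$. If $k\ge3$ and $j\le k-2$, we can give the dummy nodes distinct labels from $\{3,\dots,k\}$ in the proof of Theorem 2, and parts (a) and (b) remain valid. Thus a single dummy node, the $(k-1)$st, reduces the level needed for the balanced instance from $\Omega(n)$ to at most $k$.

### 6.3 Branch-and-bound

Consider a branch-and-bound algorithm for the CPP that branches on $y$ variables. In each subproblem, it computes $\mathrm E_r$ over the set of partitions that satisfy the branching constraints. Even if $\mathrm{OPT}$ is known, a feasible subproblem cannot be fathomed unless its bound exceeds $\mathrm{OPT}-1$.

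**Corollary 2** *If $2\le r\le c_0\sqrt{n/2}$, every such tree for the balanced instance has at least $2^{\lfloor n/8\rfloor}$ leaves, although the Frieze–Jerrum bound is exact at the root.*

**Proof.** We walk down the tree while maintaining some *fixed* clusters, on each of which $b$ sums to zero. The other nodes of $V$ are *free*. We ensure that the fixed clusters, together with any partition of the free nodes, satisfy the branching constraints.

If the next branching variable $y_{uv}$ involves a fixed node, its value is determined, and we follow that branch. Otherwise, we choose four free nodes, two of each sign, that include $u$ and $v$. We can fix them as one cluster, or as two clusters that separate $u$ from $v$. So we can follow either branch.

After at most $\lfloor n/8\rfloor$ such choices, at least $n/2$ nodes are free, and they form a balanced instance. By Theorem 2(b), the subproblem cannot be fathomed. Distinct sequences of $\lfloor n/8\rfloor$ choices therefore lead to disjoint subtrees. $\square$

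## 7 Concluding Remarks

The edge-only formulation is attractive because it removes the symmetry among the labels. We have shown that, for $k\ge3$, it also removes some very short certificates of optimality, which general lifting procedures cannot restore cheaply. To retain the strength of the node-and-edge hierarchy on all instances, edge variables suffice when $k=2$, the semidefinite constraint suffices when $k=3$, and neither suffices when $k\ge4$. These are worst-case asymptotic statements with large constants. They do not predict running times on instances of practical size.

Three questions remain open. First, is there a polynomial gap in levels for non-negative weights and some fixed $k\ge4$? Second, what is the correct exponent in Theorem 3? By Corollary 1, it lies between $1/4$ and $1/2$. Third, for fixed $k$, can the term $t^{-2}$ in Theorem 4 be replaced with $O(t^{-4})$ for all instances?

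## A Proof of Theorem 3

We construct an affine function $f$ of $y$ that has minimum value 0 and lies in $\mathcal N_{k+21}$, but for which $f+1\notin\mathcal S_r$. The function $3f$ has integer coefficients, which we take as the weights. We begin with $k=4$, and use the labels $0,1,2,3$.

### A.1 The instance

Let $\nu=2000$ and $m\ge\nu$. The nodes are:

- an *anchor* $a$;
- triples $T_i=\{u_{i1},u_{i2},u_{i3}\}$, for $i=1,\dots,m$;
- for each ordered pair $(i,j)$, including $i=j$, eighteen auxiliary nodes $z^{ij}_{\pi t}$, indexed by a permutation $\pi$ of $\{1,2,3\}$ and by $t\in\{1,2,3\}$.

Thus $n=18m^2+3m+1$. When defining functions below, we first subtract $\ell_a$ from all labels modulo 4, so that the anchor has label 0. This leaves $y$ unchanged and adds only a dependence on $a$. A node is *active* if its label is then non-zero.

We use the slacks of two triangle inequalities:
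$$\Phi(u,v)=1+y_{uv}-y_{au}-y_{av},\qquad\Psi(z,u)=1+y_{au}-y_{az}-y_{zu},$$
where $y_{uu}=1$. Both take non-negative integer values. The first equals $1+y_{uv}$ if $u$ and $v$ are both active, and 0 otherwise. The second is 0 if and only if $z$ is inactive or has the same label as $u$.

For $c=1,2,3$, let $n_{ic}$ be the number of nodes of $T_i$ with label $c$, and let $d_{ic}=\max\{n_{ic}-1,0\}$. Put
$$n_c=\sum_in_{ic},\qquad d_c=\sum_id_{ic},\qquad s=n_1+n_2+n_3.$$
If $t\mapsto\ell(u_{it})$ is a permutation of $\{1,2,3\}$, let $\sigma_i$ be its sign. Otherwise, let $\sigma_i=0$. When $\sigma_i\sigma_j\ne0$, exactly one $\pi$ satisfies $\ell(u_{it})=\ell(u_{j\pi(t)})$ for all $t$. We call it the *matching* permutation. Its sign is $\sigma_i\sigma_j$.

Omitting the superscript $ij$ from the auxiliary nodes, define
$$
\begin{aligned}
H_{ij}={}&-\sum_{\pi,t}\Big(8-\frac{1+\operatorname{sgn}\pi}3\Big)(1-y_{az_{\pi t}})\\
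&+144\Big[\sum_{\pi,t}\big(\Psi(z_{\pi t},u_{it})+\Psi(z_{\pi t},u_{j\pi(t)})\big)+\sum_{\pi\ne\pi'}\sum_{t,t'}\Phi(z_{\pi t},z_{\pi't'})\Big],\\
L_i={}&\frac23\sum_{\{u,v\}\subset T_i}\Phi(u,v)-\frac13\sum_{u\in T_i}(1-y_{au}),\\
f={}&\sum_{i,j}H_{ij}+8\sum_cn_c^2+\sum_c(n_c-\nu)^2+9(s-3\nu)^2-2\nu\sum_iL_i+\nu^2 .
\end{aligned}
$$
The function $f$ is affine in $y$. Indeed, $s$ is affine, and $s^2+\sum_cn_c^2$ is the sum of $\Phi(u,v)$ over all ordered pairs of nodes in the triples, including those with $u=v$. Altogether there are $O(m^2)$ terms with bounded coefficients, so $W=O(n)$.

### A.2 Two local inequalities

We claim that every labelling satisfies
$$A_{ij}:=H_{ij}+8\sum_c\min\{n_{ic},n_{jc}\}-\sigma_i^2\sigma_j^2-\sigma_i\sigma_j\ \ge0, \tag{9}$$
$$B_i:=\sigma_i^2+2\sum_cd_{ic}-L_i\ \ge0. \tag{10}$$

Consider (9), and note that the sum of the minima is 3 when $\sigma_i\sigma_j\neq0$. If the bracket in $H_{ij}$ is non-zero, then $H_{ij}\ge144-18\cdot8=0$, and (9) holds.

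If the bracket is zero, all active auxiliary nodes of the pair have the same index $\pi$. Also, each active $z_{\pi t}$ has the same label as both $u_{it}$ and $u_{j\pi(t)}$. So at most $\sum_c\min\{n_{ic},n_{jc}\}$ of them are active. This proves (9) when $\sigma_i\sigma_j=0$. Suppose instead that $\sigma_i\sigma_j\ne0$. If $\pi$ is the matching permutation, then $H_{ij}\ge-23+\sigma_i\sigma_j$. If it is not, at most one auxiliary node is active, and $H_{ij}\ge-8$. In both cases, (9) follows.

Inequality (10) is checked by listing the possible multiplicities of the non-zero labels in $T_i$.

| multiplicities | none | 1 | 1,1 | 2 | 1,1,1 | 2,1 | 3 |
|---|---|---|---|---|---|---|---|
| $L_i$ | 0 | −1/3 | 0 | 2/3 | 1 | 5/3 | 3 |
| $\sigma_i^2+2\sum_cd_{ic}$ | 0 | 0 | 0 | 2 | 1 | 2 | 4 |

### A.3 The node-and-edge certificate

Define
$$C_{ijc}=8n_{ic}n_{jc}-8\min\{n_{ic},n_{jc}\}-2(n_{ic}d_{jc}+n_{jc}d_{ic})-4d_{ic}d_{jc}.$$
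This is 0 if $n_{ic}n_{jc}=0$. Otherwise, it equals $6(d_{ic}+d_{jc})-8\min\{d_{ic},d_{jc}\}$. So it is non-negative. Expanding the squares shows that
$$
\begin{aligned}
f={}&h(\sigma)^2+(|\sigma|-\nu)^2+9(s-3\nu)^2+\sum_c(n_c+2d_c-\nu)^2\\
&+\sum_{i,j}A_{ij}+2\nu\sum_iB_i+\sum_{i,j,c}C_{ijc}.
\end{aligned}\tag{11}
$$
The functions squared in the first line have order 4. Each term in the second line is non-negative and depends on at most 25 nodes. Hence $f\in\mathcal N_{25}$.

### A.4 The SDP bound

Identify $\{1,2,3\}$ with $\mathbb Z_3$. For $\sigma\in\{-1,0,1\}^m$ and $\theta\in\mathbb Z_3^m$, define a *regular* labelling as follows.

- If $\sigma_i\ne0$, then $u_{it}$ has the label $\sigma_it+\theta_i$, reduced to $\{1,2,3\}$.
- If $\sigma_i\sigma_j\ne0$ and $\pi$ is the matching permutation, then $z^{ij}_{\pi t}$ has the same label as $u_{it}$.
- All other nodes have label 0.

This agrees with the earlier meaning of $\sigma$. On regular labellings, $n_c=|\sigma|$ and $d_c=0$, and the second line of (11) vanishes. Therefore
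$$f=h(\sigma)^2+85(|\sigma|-\nu)^2. \tag{12}$$
Since $\nu$ is even, the minimum of $f$ is indeed 0.

Suppose that $f+1\in\mathcal S_r$. By (2), it is an sos of functions $p$ of order $r+1$, each of which is unchanged by all permutations of the labels that fix some particular label. So each $p$ is unchanged by some transposition of $\{1,2,3\}$, which we can write as $c\mapsto\beta-c$ with $\beta\in\mathbb Z_3$. On regular labellings, this says that
$$p(-\sigma,\beta-\theta)=p(\sigma,\theta). \tag{13}$$
Each node's label depends on at most two of the pairs $(\sigma_i,\theta_i)$. So $p$ has order $2r+2$ in these pairs.

Choose a real orthonormal basis for the functions on $\mathbb Z_3$, under the uniform distribution, that contains the constant 1. Expand $p=\sum_\chi p_\chi(\sigma)\chi(\theta)$ in the corresponding product basis. Each $p_\chi$ has order $2r+2$. Let $p_\chi^+$ and $p_\chi^-$ be its even and odd parts. Averaging over $\theta$ and over $\pm\sigma$ leaves (12) unchanged, and turns $p^2$ into
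$$\sum_\chi\big((p_\chi^+)^2+(p_\chi^-)^2\big).$$

If $\chi$ is constant, then $p_\chi^-=0$ by (13). Otherwise, $\chi$ has a non-constant factor in some $\theta_i$. When $\sigma_i=0$, the labelling does not depend on $\theta_i$, and so $p_\chi$ and $p_\chi^-$ vanish. Thus $(p_\chi^-)^2=(\sigma_ip_\chi^-)^2$, and $\sigma_ip_\chi^-$ is even.

We conclude that $h^2+85(|\sigma|-\nu)^2+1$ is an sos of even functions of order $2r+3$. Suppose that $1600\cdot86\,(2r+3)^2\nu\le m$. Then Lemma 2, with $K=85$, $\gamma=1$ and $\tau=\nu/m$, gives
$$1+86\nu\ge\nu^2/20,$$
which is false for $\nu=2000$. As $m=\Theta(\sqrt n)$, this proves the theorem for $k=4$.

### A.5 Larger k

Let $w$, $W_v$ and $W$ now refer to the coefficients of $f$. Add nodes $a_1,\dots,a_{k-4}$, and let
$$f'=f+\sum_{i}\sum_vW_v\,y_{va_i}+W\sum_{i<j}y_{a_ia_j},$$
where $v$ ranges over the original nodes. For fixed $k$, the total weight is still $O(n)$.

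Given a labelling $\ell$ with $k$ labels, take the four smallest labels not used by the new nodes. Rename them $0,1,2,3$, and rename every other label 0. This gives a labelling $\ell'$ of the original nodes, and
$$f'(\ell)=f(\ell')+\sum_{\{u,v\}}\Big[w_{uv}\big(y_{uv}-y_{uv}(\ell')\big)+|w_{uv}|\Big(\sum_i(y_{ua_i}+y_{va_i})+\sum_{i<j}y_{a_ia_j}\Big)\Big].$$
If the factor multiplying $|w_{uv}|$ is zero, then $u$ and $v$ both have labels among the chosen four, and $y_{uv}=y_{uv}(\ell')$. So each bracket is non-negative, and it depends on $k-2$ nodes. Each label in $\ell'$ depends on one original node and the $k-4$ new ones, so $f(\ell')\in\mathcal N_{25+k-4}$. Hence $f'\in\mathcal N_{k+21}$.

Finally, extend each regular labelling by giving the new nodes the labels $4,\dots,k-1$. Then $f'=f$ on these labellings, and the argument of Subsection A.4 applies without change. $\square$
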